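# Minimax Regret for Convex Families of Heteroscedastic Linear Shrinkage Estimators

Claude

*Autonomous unpublished manuscript*

A normal hierarchical model supplies a family of linear shrinkage estimators, and Stein's unbiased risk estimate (SURE) is a standard way to choose among them. For many families the chosen estimator is known to approach the oracle loss, the smallest realized loss in the family. We determine which convex families allow this, and at what rate. Assume that the sampling covariance is known and has bounded condition number, and that the family contains one rule whose prior covariance is comparable to it. We define a geometric complexity $\Phi$ and show that it bounds the minimax regret against the oracle loss from below, up to constants. If the prior covariances in the family are bounded, SURE with a corrected shrinkage location has regret $O(\Phi)$ at every mean vector, so $\Phi$ is the exact rate. Without that bound, ordinary SURE is asymptotically optimal over mean vectors of bounded average square if and only if some estimator is. For coordinatewise families containing the constant factor $1/2$, this equivalence holds for arbitrary variances.

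KEY WORDS: Compound decision; Gaussian width; Heteroscedasticity; Minimax regret; Oracle loss; Stein's unbiased risk estimate (SURE).

## 1. INTRODUCTION

Hierarchical models are often used to generate estimators, with no belief that the second level is true. Each normal prior gives a linear shrinkage rule, and a model gives a family of such rules. Xie, Kou, and Brown (2012) took this view of the heteroscedastic normal means problem. They showed that minimizing SURE (Stein 1981) asymptotically attains the oracle loss, first for a parametric family and then for all shrinkage factors that are monotone in the variance. They also cautioned that unconstrained factors can be expected to overfit. This raises three questions. How large may the family be? When SURE fails, can another method succeed? What is the smallest possible excess over the oracle?

There is a large literature on sufficient conditions. Li (1986) and Kneip (1994) treated ordered smoothers, and Beran and Dümbgen (1998, 2010) treated diagonal families under entropy or monotonicity constraints. Later work covers covariates (Kou and Yang 2017), panel data (Kwon 2026), and spatial and nonlinear rules (Barnhard 2026). The closest lower bounds come from aggregation. Bellec (2018) found the optimal rate for competing with $m$ affine estimators, and Peng (2026) did so for their convex hull. These rates describe the least favorable collection of $m$ estimators and can be far from the rate for a given family. A characterization for every convex set is known in a different problem, where the mean is assumed to lie in the set (Neykov 2023). To our knowledge, none is available for a family of estimators computed from the data.

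We give such a characterization. Suppose that the sampling covariance has bounded condition number, and that the family is convex and contains one nondegenerate rule. A single quantity $\Phi$ then bounds the minimax regret from below, whatever the form of the estimator. If the prior covariances are also bounded, a correction to SURE attains this bound at all mean vectors, with no logarithmic loss. The correction can change the rate. For asymptotic optimality over mean vectors of bounded average square, however, neither the correction nor the bound on the priors is needed. If any estimator is asymptotically optimal under normal errors, then SURE is, under every law of independent standardized errors with bounded fourth moments. This parallels the equivalence of learnability and uniform convergence in statistical learning (Alon et al. 1997).

Section 2 defines the problem and the complexity. Section 3 gives the lower bound, and Sections 4 and 5 give the upper bounds. Section 6 characterizes asymptotic optimality, including for coordinatewise families with arbitrary variances. Examples appear in Section 7, a summary in Section 8, and proofs in the Appendix.

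## 2. BASIC SETUP

Let $X\sim N_p(\theta,A)$, with $A$ known and positive definite, and take the sum of squared errors as the loss. The prior $N(0,\Lambda)$ gives the rule $X-A(A+\Lambda)^{-1}X$. We multiply $X$ and $\theta$ by $A^{-1/2}$ and keep their names. From now on,

$$X=\theta+Z,\quad Z\sim N(0,I),\qquad l(\theta,\hat\theta)=|\hat\theta-\theta|_A^2,$$

where $|v|_A^2=v^TAv$. The rule becomes

$$\hat\theta^M=X-MX,\qquad M=A^{1/2}(A+\Lambda)^{-1}A^{1/2}.$$

These matrices and their limits are exactly the symmetric $M$ with $0\preceq M\preceq I$. A *family* is a nonempty compact convex set $\mathcal M$ of them. Its members need not commute. Convexity means that the family is closed under averaging of estimators. The monotone factors of Xie, Kou, and Brown (2012) form a family, as do the averages of their parametric factors over all hyperpriors.

Fix $\kappa\ge2$. We use the following conditions.

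(A) $\kappa^{-1}I\preceq A\preceq I$.

(B) Some $M^\circ\in\mathcal M$ satisfies $\kappa^{-1}I\preceq M^\circ\preceq(1-\kappa^{-1})I$.

(C) Every $M\in\mathcal M$ satisfies $M\succeq\kappa^{-1}I$; that is, $\Lambda\preceq(\kappa-1)A$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$.

The regret of an estimator against the oracle loss is

$$\rho(\theta,\hat\theta)=E\Big[l(\theta,\hat\theta)-\min_{M\in\mathcal M}l(\theta,\hat\theta^M)\Big].$$

With $\Theta=\{\theta:|\theta|^2\le16\kappa p\}$, the minimax regret, truncated below at one, is

$$r(\mathcal M)=\max\Big\{1,\ \inf_{\hat\theta}\sup_{\theta\in\Theta}\rho(\theta,\hat\theta)\Big\}.$$

The infimum is over all estimators, including those that do not select a member of $\mathcal M$. The loss is not divided by $p$, so asymptotic optimality means regret $o(p)$.

Let $g,g'$ be independent $N(0,I)$ vectors. For a set $V$ of vectors and a set $\mathcal H$ of matrices, write

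$$\omega(V)=E\sup_{v\in V}g^Tv,\qquad w(\mathcal H)=\sup_{|u|\le1}\omega(\mathcal Hu),\qquad \chi(\mathcal H)=E\sup_{H\in\mathcal H}g^THg'.$$

We localize in the Frobenius norm by setting $\mathcal M(N,\alpha)=\{M-N:M\in\mathcal M,\ \|M-N\|_F\le\alpha\}$. The complexity of the family is

$$\Phi=\min\Big\{s\ge\max(1,w(\mathcal M)^2):\ \chi(\mathcal M(N,\sqrt s))\le s\ \text{ for all }N\in\mathcal M\Big\}.$$

For $N\in\mathcal M$, convexity gives

$$\mathcal M(N,\beta)\subset(\beta/\alpha)\,\mathcal M(N,\alpha),\qquad\beta\ge\alpha>0.\tag{2.1}$$

Together with monotonicity in $\alpha$, this shows that the values of $s$ above form the interval $[\Phi,\infty)$. Since $w(\mathcal M)\le\sqrt p$ and $\chi(\mathcal M)\le w(\mathcal M)\sqrt p$,

$$w(\mathcal M)^2\le\Phi\le\max\{1,\ w(\mathcal M)\sqrt p\}.\tag{2.2}$$

## 3. A LOWER BOUND FOR ALL ESTIMATORS

Our first result shows that no method can escape the complexity of the family.

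*Theorem 3.1.* For every family, under conditions (A) and (B),

$$r(\mathcal M)\ge c\,\Phi.$$

The reason is that a nondegenerate member of the family is a Bayes rule. Under its prior no estimator improves on it. The oracle does improve on it, by moving to a nearby member that fits the posterior noise. Small regret therefore limits the size of each neighborhood in $\mathcal M$, and a counting argument turns these local limits into a global one.

## 4. REGRET OF THE SURE ESTIMATOR

An unbiased estimate of the risk of $\hat\theta^M$ is

$$\mathrm{SURE}(M)=|MX|_A^2-2\operatorname{tr}(AM)+\operatorname{tr}A.$$

Let $\hat M$ minimize it over $\mathcal M$, and put $\hat\theta^{\rm SURE}=X-\hat MX$. Define

$$\mathcal D=\mathcal M-\mathcal M,\qquad\mathcal R=\{D\in\mathcal D:\|D\|_F\le\sqrt\Phi\},\qquad F(x)=\omega(\mathcal Rx).$$

The seminorm $F$ measures how differently nearby members of the family can act on $x$.

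*Theorem 4.1.* Assume condition (A). There is $C_0=C_0(\kappa)$ such that, for every family and every $\theta\in\mathbb R^p$,

$$\rho(\theta,\hat\theta^{\rm SURE})\le C_0\{\Phi+F(\theta)\}.$$

Moreover, $F(x)\le2\sqrt\Phi\,|x|$ and $EF(g)\le C\Phi$.

With Theorem 3.1, this compares SURE directly with the best possible estimator.

*Corollary 4.1.* Assume conditions (A) and (B), and write $r=r(\mathcal M)$. For every $\theta$,

$$\rho(\theta,\hat\theta^{\rm SURE})\le C(r+|\theta|\sqrt r).$$

If $\theta\sim N(0,\Gamma)$ with $\Gamma\preceq KI$, the average regret is at most $C(1+\sqrt K)\,r$, whether or not the Bayes rule for $\Gamma$ is in the family.

## 5. SHRINKAGE TOWARD A CORRECTED LOCATION

SURE can exceed the lower bound substantially only where $F(\theta)$ is much larger than its Gaussian average. Such a mean vector is aligned with one of a small set of directions, and that set is known from the family. We can therefore recover the excess by shifting the shrinkage location.

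Let $\hat u$ be a subgradient of $F$ at $X$. One choice is $\hat u=E[D(g,X)g\mid X]$, where $g$ is independent of $X$ and $D(g,x)$ maximizes $g^TDx$ over $\mathcal R$. With $\tau=C_0/2$, define

$$\hat\theta^{L}=X-\hat M(X-\hat\mu),\qquad\hat\mu=\tau(\hat MA\hat M)^{-1}\hat u.$$

*Theorem 5.1.* For every family, under conditions (A) and (C),

$$\sup_{\theta\in\mathbb R^p}\rho(\theta,\hat\theta^L)\le C\,\Phi.$$

Our main result follows.

*Corollary 5.1.* Assume conditions (A)–(C). In every dimension and for every family,

$$c\,\Phi\le r(\mathcal M)\le C\,\Phi.$$

The same bounds hold when $\Theta$ is replaced by $\mathbb R^p$.

## 6. NECESSARY AND SUFFICIENT CONDITIONS FOR ASYMPTOTIC OPTIMALITY

Asymptotic optimality is usually proved by showing that SURE is uniformly close to the loss. The next theorem shows that this route is available whenever the goal is attainable. It does not need condition (C).

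*Theorem 6.1.* Let $p\to\infty$, and let $(A_p,\mathcal M_p)$ satisfy conditions (A) and (B) with $\kappa$ fixed. The following are equivalent.

(a) $r(\mathcal M_p)=o(p)$.

(b) $w(\mathcal M_p)=o(\sqrt p)$.

(c) For every $K$, $E\sup_M|\mathrm{SURE}(M)-l(\theta,\hat\theta^M)|=o(p)$, uniformly over $|\theta|^2\le Kp$ and over all laws of independent errors with $EZ_i=0$, $EZ_i^2=1$, and $EZ_i^4\le K$.

(d) For every $K$, $\rho(\theta,\hat\theta^{\rm SURE})=o(p)$, with the same uniformity.

For coordinatewise shrinkage, condition (A) can be removed as well. Let $A=\operatorname{diag}(A_i)$, $T=\sum_iA_i$, and $\mathcal M=\{\operatorname{diag}(b):b\in\mathcal B\}$, with $\mathcal B\subset[0,1]^p$ compact and convex. For independent random signs $\sigma_i$, put

$$W=T^{-1}E\sup_{b\in\mathcal B}\sum_iA_i\sigma_ib_i.$$

*Theorem 6.2.* Consider a sequence of such problems with normal errors, arbitrary $A_i>0$, and $(1/2,\ldots,1/2)\in\mathcal B$. The following are equivalent.

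(a) For every $K$, some estimator has regret at most $o(T)$, uniformly over $|\theta|_A^2\le KT$.

(b) $W\to0$.

(c) The SURE estimator has the property in (a) for every $K$.

The monotonicity requirement of Xie, Kou, and Brown (2012) can now be extended to any partial order, such as one defined by several covariates.

*Corollary 6.1.* Let $\mathcal B$ consist of all $b\in[0,1]^p$ that are nondecreasing in a given partial order. Let $a$ be the largest fraction of $T$ carried by an antichain, that is, by pairwise incomparable indices. The statements of Theorem 6.2 hold if and only if $a\to0$. For a total order, the condition is $\max_iA_i/T\to0$.

## 7. EXAMPLES

We assume condition (A) with $\kappa\ge8$. The symbol $\asymp$ allows constants depending on $\kappa$.

*Example 7.1.* Let $M=\operatorname{diag}(b)$ with $|b_i-1/2|\le\eta_i\le1/4$. Then $\chi(\mathcal M)=(2/\pi)\sum\eta_i$. Both $w(\mathcal M)^2$ and the squared Frobenius radius about $I/2$ are at most $\sum\eta_i^2$. Corollary 5.1 gives

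$$r(\mathcal M)\asymp\max\Big\{1,\sum\eta_i\Big\}.$$

In contrast, the fixed rule $X/2$ has excess Bayes risk $O(\sum\eta_i^2)$ under every prior in the family. Matching the oracle loss can thus be much harder than the usual empirical Bayes problem.

*Example 7.2.* Let $\mathcal M$ be the convex hull of the matrices $I/2-vv^T/4$, where $|v|\le1$ and $v$ has at most $k$ nonzero entries. These priors have extra variance in an unknown sparse direction. Put $L=k\log(ep/k)$, so that $E\sup_v(g^Tv)^2\asymp L$. Then $w(\mathcal M)^2$ and $\chi(\mathcal M)$ are $O(L)$, and (G4) in the Appendix gives $\chi(\mathcal M)\ge cL-1$. The Frobenius diameter is below one, so

$$r(\mathcal M)\asymp k\log(ep/k).$$

For $k=1$ the rate is $\log p$, whereas the worst-case rate for a hull with this many vertices is $\sqrt{p\log p}$ (Peng 2026).

*Example 7.3.* The location correction can change the rate. Take $A=I$, let $\eta\to0$ with $\eta\sqrt p\to\infty$, and consider

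$$M=\begin{pmatrix}1/4&\eta v^T\\ \eta v&I/4\end{pmatrix},\qquad v\in\mathbb R^{p-1},\ |v|\le1.$$

Here $w(\mathcal M)\asymp\eta\sqrt p$ and $\chi(\mathcal M)\le\eta\sqrt{2p}$, so $r(\mathcal M)\asymp\Phi\asymp\eta^2p$.

Write $X=(X_1,Y)$ and take $\theta=(\sqrt p,0)$. Apart from terms free of $v$, SURE equals $\eta X_1v^TY+\eta^2q$ and the loss equals $-\eta(X_1+2Z_1)v^TY+\eta^2q$, where $q=(v^TY)^2+X_1^2|v|^2$. The leading terms have opposite signs, and the others have expected supremum $o(\eta p)$. Hence SURE has regret $(2+o(1))\eta p$, and the term $|\theta|\sqrt r$ in Corollary 4.1 is sharp.

*Example 7.4.* Condition (C) cannot be dropped from Corollary 5.1. In Example 7.3, let the upper left entry range over $[4\eta^2,1/4]$. Still $\Phi\asymp\eta^2p$.

Fix $\theta_1=\sqrt p$ and give the other means independent $N(0,3)$ priors. They equal $3Y/4+\zeta$, with $\zeta\sim N(0,3I/4)$ independent of $X$, and the Bayes risk is $E|\zeta|^2$. The oracle may take the entry $4\eta^2$ and $v=-\zeta/|\zeta|$. The resulting expected loss is

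$$E|\zeta+\eta X_1v|^2+O(1+\eta^4p)=E|\zeta|^2-(\sqrt3+o(1))\eta p.$$

Restricting to $\Theta$ costs $O(1)$, as in the proof of Theorem 3.1. With Theorem 4.1, we obtain $r(\mathcal M)\asymp\eta p\asymp\sqrt{p\Phi}$.

## 8. SUMMARY

Under conditions (A)–(C), the minimax regret against the oracle loss of any convex family is of order $\Phi$, and SURE with a corrected location attains it. Under (A) and (B) alone it lies between $c\Phi$ and $C\sqrt{p\Phi}$, both ends occur, and ordinary SURE is asymptotically optimal whenever any estimator is.

Several questions remain. We have not determined the exact rate without condition (C), or the best dependence on $\kappa$. Our lower bounds concern the oracle loss, and we make no such claim for the weaker benchmark of oracle risk. Finally, computing the correction requires $\Phi$ and optimization over $\mathcal R$, which may be expensive for some families.

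## APPENDIX: PROOFS

All optimizers are chosen measurably. Distances between matrices are Frobenius distances, and $\|\cdot\|$ is the operator norm. A set is $\alpha$-separated if its pairwise distances exceed $\alpha$. We use five Gaussian facts, of which the first three are standard (see Boucheron, Lugosi, and Massart 2013 for the second and third).

(G1) If $\xi\sim N(0,\Sigma)$ and $\Sigma\preceq t^2I$, then $Ef(\xi)\le Ef(tg)$ for convex $f$, by Jensen's inequality. The reverse holds if $\Sigma\succeq t^2I$. In particular, $\omega(BV)\le\|B\|\omega(V)$.

(G2) If $f=f(g)$ is $L$-Lipschitz, then $Ee^{t(f-Ef)}\le e^{t^2L^2/2}$. Consequently $\operatorname{var}f\le L^2$ and $Ee^{(f-Ef)^2/(4L^2)}\le\sqrt2$. For sets $V_1,\ldots,V_J$ in the centered ball of radius $a$, it follows that $\omega(\bigcup_jV_j)\le\max_j\omega(V_j)+a\sqrt{2\log J}$.

(G3) (Sudakov.) If $V$ contains $J$ points that are $\eta$-separated, then $\eta\sqrt{\log J}\le C\omega(V)$.

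(G4) $E\sup_H(g^THg-\operatorname{tr}H)\le E\sup_Hg^T(H+H^T)g'$. To see this, write $\operatorname{tr}H=Eg'^THg'$, apply Jensen's inequality, and rotate $(g,g')$ by $45^\circ$.

(G5) (McMullen 1991; Vitale 1996.) For bounded $V$, $E\exp\sup_{v\in V}(g^Tv-|v|^2/2)\le e^{\omega(V)}$.

The first lemma is not new. It is a form of a conjecture of Adamczak, Latała, and Meller (2020), proved by Bednorz, Martynek, and Meller (2026). We include a short proof, which starts from the decoupling step of Krahmer, Mendelson, and Rauhut (2014).

*Lemma A.1.* Let $\mathcal H$ be a compact set of symmetric matrices with $\|H\|\le1$ and $\|H\|_F\le\alpha$. Put $Y(x)=\sup_H|Hx|$. Then, with an absolute constant,

$$EY(g)^2\le C\{\alpha^2+w(\mathcal H)^2+\chi(\mathcal H)\}.$$

*Proof.* Applying (G4) to the matrices $H^2$ gives $EY^2\le\alpha^2+2E\sup_H(Hg)^THg'$. Fix $g'$ with $Y(g')>0$, and take a maximal $Y(g')/4$-separated subset $u_1,\ldots,u_J$ of $\mathcal Hg'$. Then

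$$\sup_H(Hg)^THg'\le\max_j\sup_Hg^THu_j+Y(g)Y(g')/4.$$

By (G3), $Y(g')\sqrt{\log J}\le C\omega(\mathcal Hg')$. By (G2), the first term on the right therefore has conditional mean at most $w(\mathcal H)Y(g')+C\omega(\mathcal Hg')$. Averaging over $g'$ yields

$$EY^2\le\alpha^2+2w(\mathcal H)EY+C\chi(\mathcal H)+(EY)^2/2,$$

which implies the claim. □

The second lemma uses a Sudakov argument for chaos in the manner of Talagrand (1992).

*Lemma A.2.* Let $\mathcal K$ be a compact convex set of symmetric matrices of operator norm at most one. Let $s,K\ge1$, and suppose $\chi(\mathcal K(N,\sqrt s))\le Ks$ for all $N\in\mathcal K$. There is $C_K\ge1$ such that, for $\alpha=C_K\sqrt s$ and integers $k\ge1$, an $\alpha$-separated subset of $\mathcal K$ has at most $e^{C_Kks}$ points in any ball of radius $2^k\alpha$.

*Proof.* Let $\beta\ge\alpha$, and let $H_1,\ldots,H_J\in\mathcal K(N,\beta)$ be $\beta/2$-separated. For $i\ne j$, the variable $|(H_i-H_j)g'|$ is 2-Lipschitz, with second moment above $\beta^2/4$. If $C_K\ge7$, then (G2) shows that its mean is at least $3\beta/8$, and that it exceeds $\beta/4$ except with probability $e^{-\beta^2/512}$.

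Put $J'=\min(J,\lfloor e^{\beta^2/1024}\rfloor)$. With probability at least $1/2$, the vectors $H_1g',\ldots,H_{J'}g'$ are $\beta/4$-separated. By (G3) and (2.1),

$$c\beta\sqrt{\log J'}\le\chi(\mathcal K(N,\beta))\le K\beta\sqrt s.$$

Thus $\log J'\le CK^2s$, which forces $J'=J$ when $C_K$ is large.

It follows that the part of $\mathcal K$ within $\beta$ of one of its points is covered by $e^{CK^2s}$ balls of radius $\beta/2$ centered in $\mathcal K$. A ball of radius $2^k\alpha$ that meets $\mathcal K$ lies in a ball of twice that radius centered in $\mathcal K$. Halving $k+2$ times gives balls of radius $\alpha/2$, each containing at most one point of the separated set. □

The third lemma is the main geometric step. It passes from individual neighborhoods to the whole family without the logarithm that a union bound over a net would cost. Its counting idea is a discrete relative of the volume arguments for nonsymmetric convex bodies in Milman and Pajor (2000).

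*Lemma A.3.* Let $\mathcal M$ be a family and $s,K\ge1$. Suppose that $\chi(\mathcal M(N,\sqrt s))\le Ks$ and $w(\mathcal M(N,\sqrt s))^2\le Ks$ for all $N\in\mathcal M$. Put $\mathcal D=\mathcal M-\mathcal M$ and $\mathcal R=\{D\in\mathcal D:\|D\|_F\le\sqrt s\}$. The following hold, with $C$ depending only on $K$ and $C_\varepsilon$ only on $K$ and $\varepsilon$.

(i) $\chi(\mathcal R)\le Cs$ and $E\sup_{D\in\mathcal R}|Dg|^2\le Cs$.

(ii) For $0<\varepsilon\le1$ there are $M_1,\ldots,M_J\in\mathcal M$ with $\log J\le C_\varepsilon s$ and

$$\mathcal M\subset\{M_1,\ldots,M_J\}+\varepsilon\mathcal D+C\mathcal R.$$

(iii) If $V$ lies in the centered ball of radius $a$, then $\omega(\mathcal MV)\le2\omega(V)+Ca\sqrt s$.

*Proof.* Take $\alpha$ from Lemma A.2 and a maximal $\alpha$-separated set $\mathcal N\subset\mathcal M$. For $M\in\mathcal M$ and $0<t\le1/2$, let $\mathcal N_{M,t}$ consist of the points of $\mathcal N$ within $\alpha$ of the set $(1-t)M+t\mathcal M$. The $\alpha$-balls about these points cover that set. Hence $|\mathcal N_{M,t}|$ balls of radius $\alpha/t$ cover $\mathcal M$, and Lemma A.2 gives

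$$|\mathcal N_{M,t}|\ge e^{-C_ts}|\mathcal N|.\tag{A.1}$$

For (i), consider the random seminorm $q(D)=|g^TDg'|+\sqrt s\,|Dg'|$. For $N\in\mathcal N$, let $T_N$ be its supremum over $\mathcal H=\mathcal M(N,2\alpha)$. Put $Y=\sup_{\mathcal H}|Hg'|$ and $\Omega=\omega(\mathcal Hg')$. By (2.1) and Lemma A.1, $Y$ is 1-Lipschitz in $g'$ with mean at most $C\sqrt s$, and $\Omega$ is $C\sqrt s$-Lipschitz with mean at most $Cs$.

Given $g'$, the variable $\sup_{\mathcal H}|g^THg'|$ is $Y$-Lipschitz. Its mean is at most $2\Omega$, because $0\in\mathcal H$. By (G2) and the Cauchy–Schwarz inequality,

$$Ee^{T_N/4}\le Ee^{\Omega/2+Y^2/32+\sqrt sY/4}\le e^{s/2}\big(Ee^{\Omega}\,Ee^{Y^2/8}\big)^{1/2}\le e^{Cs}.$$

Now let $D=M-M'\in\mathcal R$ and $N\in\mathcal N_{M',1/2}$. There is $M''\in\mathcal M$ such that $(M'+M'')/2$ is within $\alpha$ of $N$. Then $(M+M'')/2$ is within $2\alpha$ of $N$. These two points differ by $D/2$, so $q(D)\le4T_N$. Averaging over $N\in\mathcal N_{M',1/2}$ and using (A.1), we find

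$$\sup_{D\in\mathcal R}e^{q(D)/16}\le\frac{e^{Cs}}{|\mathcal N|}\sum_{N\in\mathcal N}e^{T_N/4}.$$

Jensen's inequality gives $E\sup_{\mathcal R}q\le Cs$. With the variance bound in (G2), this proves (i).

For (ii), put $t=\varepsilon/2$ and choose as many $M_j$ as possible with the sets $\mathcal N_{M_j,t}$ disjoint. By (A.1), $\log J\le C_\varepsilon s$. For any $M$, the set $\mathcal N_{M,t}$ meets some $\mathcal N_{M_j,t}$. Thus, for some $M',M''\in\mathcal M$, the matrix

$$R=\{(1-t)M+tM'\}-\{(1-t)M_j+tM''\}\in\mathcal D$$

has $\|R\|_F\le2\alpha$, and so lies in $C\mathcal R$. Solving for $M$ proves (ii).

For (iii), apply (ii) with $\varepsilon=1/4$. We have $\omega(\mathcal DV)\le2\omega(\mathcal MV)$, and (i) gives $\omega(\mathcal RV)\le Ca\sqrt s$. By (G1) and (G2),

$$\omega(\mathcal MV)\le\omega(V)+Ca\sqrt s+\omega(\mathcal MV)/2.\qquad\square$$

*Proof of Theorem 3.1.* Write $r=r(\mathcal M)$. Fix $N\in\mathcal M$, and put $\mathcal H=\mathcal M(N,\sqrt r)$ and $M_0=(N+M^\circ)/2$. The eigenvalues of $M_0$ lie in $[1/(2\kappa),1-1/(2\kappa)]$. Also $M_0+tH\in\mathcal M$ for $H\in\mathcal H$ and $0\le t\le1/2$.

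Take the prior $\theta=\mu+(M_0^{-1}-I)^{1/2}g$, with $|\mu|\le\sqrt p$. Then $X\sim N(\mu,M_0^{-1})$ and

$$\theta=X-M_0(X-\mu)+\zeta,\qquad\zeta\sim N(0,I-M_0)\text{ independent of }X.$$

The Bayes risk is $E|\zeta|_A^2$.

Choose an estimator with regret at most $2r$ on $\Theta$, and project it onto $\Theta$ in the norm $|\cdot|_A$. This does not increase its loss on $\Theta$, and its loss elsewhere is at most $4|\theta|^2$. Since $\theta\notin\Theta$ implies $|g|>2\sqrt p$, we have $E|\theta|^21\{\theta\notin\Theta\}\le C$. Therefore

$$E|\zeta|_A^2-E\min_Ml(\theta,\hat\theta^M)\le Cr.$$

The loss of the rule $M_0+tH$ is $|\zeta+M_0\mu+tHX|_A^2$. Put $h=-A\zeta$, whose covariance is at least $I/(2\kappa^3)$. Expanding the square and using $|M_0\mu+tHX|_A^2\le2|\mu|^2+2t^2|HX|^2$ gives

$$E\sup_{H\in\mathcal H}\{t\,h^THX-t^2|HX|^2\}\le Cr+|\mu|^2.\tag{A.2}$$

We first show that $w(\mathcal H)\le C\sqrt r$. This is immediate if $r>p$. Otherwise take $t=1/2$ and $\mu=\sqrt r\,u$ with $|u|\le1$, and let $H=H(h)$ maximize $h^THu$. Since $h$ and $X$ are independent, (G1) gives $Eh^THX\ge c\sqrt r\,\omega(\mathcal Hu)$, while $E|HX|^2\le r+2\kappa r$. The claim follows from (A.2).

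Next take $\mu=0$. By (A.2), (G1), and Lemma A.1,

$$ct\,\chi(\mathcal H)\le Cr+2\kappa t^2E\sup_{\mathcal H}|Hg|^2\le Cr+Ct^2\chi(\mathcal H).$$

A small constant $t$ gives $\chi(\mathcal H)\le Cr$.

As $N$ was arbitrary, Lemma A.3 applies with $s=r$. Part (iii), with $V$ a single point, gives $w(\mathcal M)^2\le Cr$. By (2.1), $\chi(\mathcal M(N,\sqrt s))\le C\sqrt{rs}\le s$ once $s$ is a large enough multiple of $r$. Hence $\Phi\le Cr$. □

*Proof of Theorem 4.1.* Lemma A.3 applies with $s=\Phi$ and $K=1$. Thus $EF(g)=\chi(\mathcal R)\le C\Phi$. Also $F(x)\le2w(\mathcal M)|x|\le2\sqrt\Phi|x|$.

Define the linear function $\Psi(M)=Z^TAMX-\operatorname{tr}(AM)$. Then

$$l(\theta,\hat\theta^M)-\mathrm{SURE}(M)=|Z|_A^2-\operatorname{tr}A-2\Psi(M).\tag{A.3}$$

As in Bellec (2018) and Peng (2026), the first-order condition on a convex set gives $\mathrm{SURE}(M)\ge\mathrm{SURE}(\hat M)+|(M-\hat M)X|_A^2$. Consequently

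$$\rho(\theta,\hat\theta^{\rm SURE})\le E\sup_{D\in\mathcal D}\{2\Psi(D)-|DX|_A^2\}.\tag{A.4}$$

For $N\in\mathcal D$ we have $\mathcal D(N,\sqrt\Phi)\subset2\mathcal R$, so Lemma A.2 applies to $\mathcal D$. Let $\{D_j\}$ be a maximal $\alpha$-separated subset, with $\alpha$ from that lemma. Each $D\in\mathcal D$ equals $D_j+H$ for some $j$ and some $H\in C\mathcal R$. Summing over dyadic shells gives, for each fixed $c>0$,

$$\sum_je^{-c\|D_j\|_F^2}\le e^{C\Phi}+\sum_{k\ge1}e^{C(k+1)\Phi-c4^k\Phi}\le e^{C'\Phi}.\tag{A.5}$$

Put $\gamma=1/(2\kappa)$. Then $|DX|_A^2\ge\gamma|D\theta+D_jZ|^2-|HZ|^2$. The supremum in (A.4) is therefore at most $S_0+\max_j(G_j+S_j)$, where

$$\begin{aligned}
S_0&=\sup_{H\in C\mathcal R}\{2(Z^TAHZ-\operatorname{tr}AH)+|HZ|^2\},\\
G_j&=\sup_{v\in D_j\theta+C\mathcal R\theta}\{2Z^T(A-\gamma D_j)v-\gamma|v|^2\},\\
S_j&=2(Z^TAD_jZ-\operatorname{tr}AD_j)-\gamma|D_jZ|^2.
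\end{aligned}$$

By (G4), (G1), and Lemma A.3(i), $ES_0\le C\Phi$.

Let $\lambda=\gamma/36$. Since $|2\lambda(A-\gamma D_j)v|^2/2\le\lambda\gamma|v|^2$, facts (G5) and (G1) and the translation invariance of $\omega$ give

$$Ee^{\lambda G_j}\le e^{CF(\theta)}.$$

Next, $S_j=Z^TBZ-\operatorname{tr}B-\gamma\|D_j\|_F^2$ with $B=AD_j+D_jA-\gamma D_j^2$. Here $\|B\|\le3$ and $\|B\|_F\le3\|D_j\|_F$. The moment generating function of a Gaussian quadratic form gives

$$\log Ee^{\lambda S_j}\le2\lambda^2\|B\|_F^2-\lambda\gamma\|D_j\|_F^2\le-\lambda\gamma\|D_j\|_F^2/2.$$

By the Jensen and Cauchy–Schwarz inequalities and (A.5),

$$E\max_j(G_j+S_j)\le\frac2\lambda\log\sum_j\big(Ee^{\lambda G_j}Ee^{\lambda S_j}\big)^{1/2}\le C\{F(\theta)+\Phi\}.\qquad\square$$

*Proof of Corollary 4.1.* Combine Theorems 3.1 and 4.1. Under the prior, (G1) gives $EF(\theta)\le\sqrt K\,EF(g)$. □

*Proof of Theorem 5.1.* The seminorm $F$ is the support function of $U_0=\{u:u^Tx\le F(x)\text{ for all }x\}$. We have $\hat u\in U_0$ and $\hat u^TX=F(X)$. By Theorem 4.1, $U_0$ has radius at most $2\sqrt\Phi$, and $\omega(U_0)=EF(g)\le C\Phi$.

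Let $U=\{M^{-1}u:M\in\mathcal M,\ u\in U_0\}$. By condition (C), its radius is at most $2\kappa\sqrt\Phi$. We claim that $\omega(U)\le C\Phi$.

Apply Lemma A.3(ii) with $\varepsilon=1/(8\kappa)$. If $v=M^{-1}u$ and $M=M_j+\varepsilon D+H$, then $M_jv=u-\varepsilon Dv-Hv$. Since $\mathcal D$ and $\mathcal R$ are symmetric,

$$U\subset\bigcup_jM_j^{-1}V,\qquad V=U_0+\varepsilon\mathcal DU+C\mathcal RU.$$

The set $V$ has radius at most $C\sqrt\Phi$. Parts (i) and (iii) of the lemma give $\omega(V)\le4\varepsilon\omega(U)+C\Phi$. By (G1) and (G2),

$$\omega(U)\le\kappa\,\omega(V)+C\Phi\le\omega(U)/2+C\Phi,$$

which proves the claim.

Put $\hat v=\hat M^{-1}\hat u\in U$. Then $\hat\theta^L=\hat\theta^{\rm SURE}+\tau A^{-1}\hat v$, so

$$l(\theta,\hat\theta^L)=l(\theta,\hat\theta^{\rm SURE})-2\tau F(X)+2\tau Z^T\hat v+\tau^2\hat v^TA^{-1}\hat v.$$

The last two terms have expectation at most $C\Phi$, and $EF(X)\ge F(\theta)$ by convexity. Theorem 4.1 now gives

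$$\rho(\theta,\hat\theta^L)\le C\Phi+(C_0-2\tau)F(\theta)=C\Phi.\qquad\square$$

*Proof of Corollary 5.1.* Combine Theorems 3.1 and 5.1. □

*Proof of Theorem 6.1.* Theorem 3.1 and (2.2) show that (a) implies (b). The regret of SURE is at most twice the expectation in (c), so (c) implies (d). Taking $K=16\kappa$ shows that (d) implies (a).

Assume (b). Put $\mathcal H=\mathcal M\cup(-\mathcal M)$, so that $w(\mathcal H)\le w(\mathcal M)+2$ by (G2). Since $\operatorname{var}|Z|_A^2\le(K+2)p$, by (A.3) it suffices to show that $E\sup_{\mathcal H}\Psi=o(p)$.

Let $Z'$ be an independent copy of $Z$, and put $\Delta=Z-Z'$ and $S=Z+Z'$. Jensen's inequality gives

$$E\sup_{\mathcal H}\Psi\le E\sup_{v\in V}\Delta^Tv,\qquad V=\{AH\theta+(AH+HA)S/2:H\in\mathcal H\}.$$

The set $V$ has radius at most $a=|\theta|+|S|$, and $\omega(V)\le a\,w(\mathcal H)$.

Exchanging $Z_i$ and $Z_i'$ changes the sign of $\Delta_i$ and fixes $S$. We may therefore replace $\Delta_i$ by $\sigma_i\Delta_i$ and condition on $(\Delta,S)$. Comparing signs with Gaussians by Jensen's inequality and using (G1), the coordinates with $|\Delta_i|\le L$ contribute at most $2L\omega(V)$. The others contribute at most $a(\sum\Delta_i^4)^{1/2}/L$. Hence

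$$E\sup_{\mathcal H}\Psi\le C_K\sqrt p\,\{L\,w(\mathcal H)+\sqrt p/L\}.$$

Divide by $p$, let $p\to\infty$, and then let $L\to\infty$. This proves (c). □

*Proof of Theorem 6.2.* Clearly (c) implies (a).

Assume (a), and take the prior $N(0,I)$. Then $X\sim N(0,2I)$ and $\theta=X/2+\zeta$, with $\zeta\sim N(0,I/2)$ independent of $X$. Project the estimator onto $\{|\theta|_A^2\le KT\}$, as in the proof of Theorem 3.1. Since $E|\theta|_A^4\le3T^2$,

$$E|\zeta|_A^2-E\min_Ml(\theta,\hat\theta^M)\le o(T)+12T/K.$$

The oracle may use the factors $1/2+t(b_i-1/2)$, with $b\in\mathcal B$ and $0\le t\le1$. The products $\zeta_iX_i$ are independent and symmetric, with $E|\zeta_iX_i|=2/\pi$. By Jensen's inequality, the left side is at least $(4/\pi)tWT-t^2T/2$. Taking $t=W$ gives $\limsup W^2\le24/K$ for every $K$, which proves (b).

Assume (b). The variables $\eta_i=Z_iX_i-1$ are independent and centered, with $E\eta_i^2=\theta_i^2+2$. By (A.3) and symmetrization,

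$$\rho(\theta,\hat\theta^{\rm SURE})\le4E\sup_{d\in\mathcal B-\mathcal B}\sum_iA_id_i\sigma_i\eta_i\le8LWT+4(K+2)T/L.$$

The last step uses the contraction principle where $|\eta_i|\le L$, and $|\eta_i|\le\eta_i^2/L$ elsewhere. As $L$ is arbitrary, (c) follows. □

*Proof of Corollary 6.1.* Every zero–one pattern on an antichain extends to a member of $\mathcal B$. Choosing the pattern from the signs on the heaviest antichain gives $W\ge a/2$.

By the weighted form of Dilworth's (1950) theorem, there are chains $P$ and weights $y_P\ge0$ with $\sum_{P\ni i}y_P=A_i$ and $\sum_Py_P=aT$. This form follows by replicating each index when the $A_i$ are rational, and then by taking limits. On a chain, $\sup_b\sum_{i\in P}\sigma_ib_i$ is a maximum of partial sums, with mean at most $2|P|^{1/2}$ by Doob's inequality. The Cauchy–Schwarz inequality gives

$$WT\le2\sum_Py_P|P|^{1/2}\le2T\sqrt a.\qquad\square$$
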